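# THE PRICE OF UNBOUNDED MEANS IN $\ell_1$-ORACLE INEQUALITIES FOR FINITE MIXTURE GAUSSIAN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed design linear regression, the Lasso satisfies an $\ell_1$-oracle inequality however large the regression function is. Meynet's extension to mixtures of $K$ Gaussian regressions [17] assumes a bound $A_\mu$ on the component means. We determine the effect of this bound on the Kullback–Leibler risk over the $\ell_1$-ball of radius $R$, for fixed $K\ge2$ and fixed bounds on the variances and proportions. Put $\delta=R\sqrt{\ln(2p+1)/n}$, and assume that $n$ is large, $p\ge n^2$, $\ln(2p+1)\le n/(\ln n)^2$, $R\ge1$ and $A_\mu\ge\max(1,\delta)$. For the worst design normalized as in [17], the minimax risk among estimators that are themselves such mixtures is of order $\min(A_\mu\delta,R^2)$, and the Lasso attains it. Thus $A_\mu$ cannot be removed, and the smallest possible regularization parameter is linear in $A_\mu$. For covariates bounded by 1, the corresponding risk is of order $\delta+\delta^2$, whereas the Lasso achieves $\delta+\delta^2\ln(e+\min(A_\mu,R)/\delta)$. An example with known and equal proportions and variances shows that no tuning of the Lasso removes this logarithm.

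**Mathematics Subject Classification.** 62G08, 62H30, 62C20.

**Keywords and phrases.** Mixture of Gaussian regressions, Lasso, $\ell_1$-oracle inequalities, minimax lower bounds, $\ell_1$-balls.

## 1. Introduction

When a response has to be explained by far more covariates than there are observations, few assumptions on the design can be checked. This makes $\ell_1$-oracle inequalities attractive, since they need no eigenvalue condition. For Gaussian linear regression with $n$ observations and $p$ normalized fixed covariates, Massart and Meynet [15] proved such an inequality for the Lasso with a regularization parameter $\lambda$ of order

$$\varepsilon=\sqrt{\frac{\ln(2p+1)}{n}}.$$

Over the $\ell_1$-ball of radius $R\ge1$, the risk is then at most of order $\delta=R\varepsilon$. The size of the regression function plays no other role.

Heterogeneous populations are better described by a mixture of $K$ regressions, for which Städler *et al.* [19] studied $\ell_1$-penalized maximum likelihood. Meynet [17] carried the inequality of [15] over to this model with the Kullback–Leibler loss. She assumes, as a technical condition, that the component means are bounded by some $A_\mu$, and she needs $\lambda$ of order $(A_\mu^2+\ln n)(\ln n)\,\varepsilon$. She points out that the dependence on the bounds of the model might not be the best one.

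Later work has kept a boundedness assumption. Van de Geer [20] removed the factors $\ln n$ under a Lipschitz condition on the loss, which Gaussian mixtures satisfy on bounded parameter sets. Devijver [6] treated multivariate responses and Nguyen *et al.* [18] treated mixtures of experts, both with bounded covariates and bounded means. We know of no lower bound for these problems.

This paper shows that the bound on the means is a real feature of mixtures. A response reveals only one of the $K$ means at its design point, while the loss charges for all of them. A fixed design mixture therefore contains a problem of out-of-sample prediction, which is absent when $K=1$.

The cost of this problem depends on how the design is normalized. The table gives the worst-case risks over the $\ell_1$-ball, up to constants, for fixed $K\ge2$ and in the high-dimensional regime (3.1) below. Here $\|x\|_{\max,n}$ is the design norm of [17], and a mixture estimator is one that returns a $K$-component Gaussian mixture, obeying the bounds of the model, at each design point.

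| Designs | Best mixture estimator | Best tuned Lasso |
|---|---|---|
| $\Vert x\Vert_{\max,n}\le1$ | $\min(A_\mu\delta,R^2)$ | $\min(A_\mu\delta,R^2)$ |
| $\max_{i,j}\vert x_{ij}\vert\le1$ | $\delta+\delta^2$ | $\delta+\delta^2\ln\big(e+\min(A_\mu,R)/\delta\big)$ |

The lower bound in the last entry is proved for known and equal proportions and variances. The other bounds hold for any fixed bounds on these parameters.

The first row shows that an inequality of the form of [17] needs $\lambda$ of order $A_\mu\varepsilon$, whichever mixture estimator is used. The second shows that bounded covariates allow $A_\mu=\infty$. A logarithm of the sample size then returns for the Lasso, although another estimator avoids it.

A term of order $\delta^2$ is familiar in linear regression with *random* design [3, 8, 13]. Three ideas used in our proofs also come from other fields:

- The upper bound with a single logarithm uses entropic descent, as in the work of Burstein, Iosevich and Krause [4, 5] on bounded orthonormal systems, and a decomposition into levels as in [11].
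- The example for the Lasso contains a coupon collector argument, as do the lower bounds for empirical risk minimization in classification [2, 10]. Those bounds select a bad minimizer, whereas we must defeat every minimizer for every $\lambda$.
- The estimator that avoids the logarithm adapts the analysis of majority votes in [1] to a fixed design and unlabelled means.

Section 2 sets up the framework and Section 3 states the theorems. They are proved in Section 4, apart from four lemmas whose proofs form Section 5.

## 2. Notations and framework

### 2.1. The models

The covariates $x_1,\dots,x_n\in\mathbb R^p$ are deterministic and $K\ge2$ is fixed. For $\psi=(\mu_k,\sigma_k,\pi_k)_{k\le K}$, put

$$s_\psi(y|x)=\sum_{k=1}^K\frac{\pi_k}{\sqrt{2\pi}\,\sigma_k}\exp\Big(-\frac{(y-\mu_k^Tx)^2}{2\sigma_k^2}\Big),\qquad |\psi|_1=\sum_{k=1}^K\|\mu_k\|_1 .$$

The responses $Y_i$ are independent with densities $s_0(\cdot|x_i)$, where $s_0=s_{\psi_0}$. We write

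$$Y_i=\mu_{0,Z_i}^Tx_i+\sigma_{0,Z_i}\xi_i,$$

where the labels $Z_i$ have law $\pi_0$, the $\xi_i$ are standard Gaussian, and all these variables are independent.

Let $b_i=\max_j|x_{ij}|$ and $\|x\|_{\max,n}^2=n^{-1}\sum_ib_i^2$. We consider two classes of designs:

$$\mathcal X_{\max}=\{x:\|x\|_{\max,n}\le1\},\qquad \mathcal X_\infty=\{x:\max_ib_i\le1\}\subset\mathcal X_{\max}.$$

### 2.2. Bounds on the parameters

Given $0<a_\sigma\le A_\sigma<\infty$, $0<a_\pi\le1/K$ and $A_\mu\in(0,\infty]$, let

$$\Psi=\Big\{\psi:\ \max_{i,k}|\mu_k^Tx_i|\le A_\mu,\ \ a_\sigma\le\sigma_k\le A_\sigma,\ \ \pi_k\ge a_\pi,\ \ \sum_k\pi_k=1\Big\}.$$

Put $\Psi_\rho=\{\psi\in\Psi:|\psi|_1\le\rho\}$ and $S=\{s_\psi:\psi\in\Psi\}$. As in [17], we assume $\psi_0\in\Psi$. Condition (2.1) of [17] bounds $|\mu_k^Tx|$ above and below on all of $\mathbb R^p$, which a linear form cannot satisfy. We impose the upper bound at the design points and omit the lower bound.

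A change of units allows us to take $a_\sigma=1$, which we do from now on. The positive constants $c,C,\kappa,n_0$, and those implicit in $\asymp$, depend only on $K$, $a_\pi$ and $A_\sigma$. The values of $c$ and $C$ may change from line to line. We write $a\wedge b=\min(a,b)$ and

$$L=\ln(2p+1),\qquad\varepsilon=\sqrt{L/n},\qquad\delta=R\varepsilon .$$

### 2.3. The estimators

The loss is $\mathrm{KL}_n(s_0,s)=n^{-1}\sum_i\mathrm{KL}(s_0(\cdot|x_i),s(\cdot|x_i))$. For $\lambda>0$, the Lasso is $\widehat s(\lambda)=s_{\widehat\psi}$, where $\widehat\psi$ is any measurable minimizer over $\Psi$ of

$$-\frac1n\sum_{i=1}^n\ln s_\psi(Y_i|x_i)+\lambda|\psi|_1. \tag{2.1}$$

Its risk is compared with

$$\mathcal O(\lambda)=\inf_{\psi\in\Psi}\big(\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1\big).$$

A *mixture estimator* is a possibly randomized estimator which returns, for each $i$, a Gaussian mixture with $K$ means in $[-A_\mu,A_\mu]$. Its variances and proportions are common to all $i$ and obey the bounds defining $\Psi$. Every estimator with values in $S$ is a mixture estimator. The converse holds when the design has rank $n$.

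## 3. Sharp $\ell_1$-oracle inequalities

### 3.1. Upper bounds for the Lasso

The first theorem holds for all $n$ and $p$. Parts (a) and (b) allow $A_\mu=\infty$.

**Theorem 3.1.** *Let $x\in\mathcal X_{\max}$, $R\ge\max(1,|\psi_0|_1)$ and $\lambda\ge\kappa\varepsilon$, where $\kappa$ is a large enough constant.*

*(a) We have*
$$\mathbb E\,\mathrm{KL}_n(s_0,\widehat s(\lambda))\le\mathcal O(\lambda)+C\varepsilon+C\min(A_\mu\delta,R^2).$$

*(b) If $x\in\mathcal X_\infty$, then for all $\eta\in(0,1]$,*
$$\mathbb E\,\mathrm{KL}_n(s_0,\widehat s(\lambda))\le(1+\eta)\,\mathcal O(\lambda)+C\varepsilon+\frac C{\eta^3}\,\delta^2\ln\Big(e+\frac{A_\mu\wedge R}{\delta}\Big).$$

*(c) If $A_\mu<\infty$ and $\lambda\ge\kappa(1+A_\mu)\varepsilon$, then*
$$\mathbb E\,\mathrm{KL}_n(s_0,\widehat s(\lambda))\le\mathcal O(\lambda)+C(1+A_\mu)^2\varepsilon .$$

Part (c) is close to the result of [20]. We include it because its condition on $\lambda$ turns out to be optimal.

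### 3.2. Matching lower bounds

The next two theorems concern the regime

$$n\ge n_0,\qquad p\ge n^2,\qquad L\le\frac n{(\ln n)^2},\qquad R\ge1,\qquad A_\mu\ge\max(1,\delta). \tag{3.1}$$

**Theorem 3.2.** *Assume (3.1). With infima taken over all mixture estimators,*

$$\sup_{x\in\mathcal X_{\max}}\ \inf_{\widetilde s}\ \sup_{\psi_0\in\Psi_R}\mathbb E\,\mathrm{KL}_n(s_0,\widetilde s)\asymp\min(A_\mu\delta,R^2), \tag{3.2}$$

$$\sup_{x\in\mathcal X_\infty}\ \inf_{\widetilde s}\ \sup_{\psi_0\in\Psi_R}\mathbb E\,\mathrm{KL}_n(s_0,\widetilde s)\asymp\delta+\delta^2. \tag{3.3}$$

*The Lasso $\widehat s(\kappa\varepsilon)$ attains the rate (3.2).*

**Theorem 3.3.** *Assume (3.1), $a_\pi=1/K$ and $A_\sigma=1$. With the infimum taken over all data-dependent choices $\widehat\lambda>0$ and all choices of minimizer in (2.1),*

$$\sup_{x\in\mathcal X_\infty}\ \inf_{\widehat\lambda}\ \sup_{\psi_0\in\Psi_R}\mathbb E\,\mathrm{KL}_n\big(s_0,\widehat s(\widehat\lambda)\big)\asymp\delta+\delta^2\ln\Big(e+\frac{A_\mu\wedge R}{\delta}\Big). \tag{3.4}$$

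**Corollary 3.4.** *Let $n\to\infty$ with $p\ge n^2$ and $\ln p\le\sqrt n$.*

*(a) Fix $A_\mu\in[1,\infty)$. Suppose that some mixture estimator satisfies*
$$\mathbb E\,\mathrm{KL}_n(s_0,\widetilde s)\le2\,\mathcal O(\lambda_n)+\lambda_n+o(1),$$
*uniformly over $x\in\mathcal X_{\max}$ and $\psi_0\in\Psi$. Then $\lambda_n\ge cA_\mu\varepsilon$ for all large $n$.*

*(b) Let $A_\mu=\infty$, $a_\pi=1/K$, $A_\sigma=1$ and $R_n\ge1$. A mixture estimator whose risk tends to zero uniformly over $\mathcal X_\infty$ and $\Psi_{R_n}$ exists if and only if $R_n^2\ln p=o(n)$. A tuning of the Lasso with this property exists if and only if $R_n^2\,\ln p\,\ln n=o(n)$.*

*Proof.* For (a), apply (3.2) with $R=1/\varepsilon$. Since $\mathcal O(\lambda_n)\le\lambda_nR$ on $\Psi_R$, we get $cA_\mu\le3\lambda_n/\varepsilon+o(1)$. For (b), use (3.3), (3.4) and $\ln(e+R/\delta)=\ln(e+1/\varepsilon)\asymp\ln n$. □

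The factor $(A_\mu^2+\ln n)\ln n$ in [17] can therefore be lowered to $1+A_\mu$, and no further. If $A_\mu=\infty$, then (3.2) excludes uniform consistency over $\mathcal X_{\max}$ even on the ball of radius 1. For linear regression, the risk on that ball is at most of order $\varepsilon$ [15].

**Remark 3.5.** The lower bounds concern the worst design, and say nothing about estimators other than mixture estimators. We do not track the dependence on $K$, $a_\pi$ or $A_\sigma$. The estimator attaining (3.3) uses the value of $R$, and it may leave $S$ when the design has rank less than $n$. We do not know whether an estimator with values in $S$ attains (3.3) for all such designs.

## 4. Proofs of the theorems

### 4.1. Statement of the main steps

Theorems 3.2 and 3.3 follow from Theorem 3.1 and three propositions.

**Proposition 4.1.** *Under (3.1), the lower bounds in (3.2) and (3.3) hold.*

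**Proposition 4.2.** *Under the assumptions of Theorem 3.3, put $Q=(A_\mu\wedge R)/(1+\delta)$. Suppose that $Q\ge Q_0$, for a large constant $Q_0$, and that $\delta\ln Q\ge1$. Then there are $x\in\mathcal X_\infty$ and $\psi_0\in\Psi_R$ such that, with probability at least $1/2$, every minimizer of (2.1) for every $\lambda>0$ satisfies*
$$\mathrm{KL}_n(s_0,s_{\widehat\psi})\ge c\,\delta^2\ln Q.$$

**Proposition 4.3.** *For every $x\in\mathcal X_\infty$ and $R\ge1$, some mixture estimator has risk at most $C(\delta+\delta^2)$ on $\Psi_R$.*

Indeed, $\mathcal O(\kappa\varepsilon)\le\kappa\delta$ on $\Psi_R$, and (3.1) gives $\varepsilon\le\delta\le\min(A_\mu\delta,R^2)$. So all the upper bounds follow from Theorem 3.1 and Proposition 4.3.

For the lower bound in (3.4), note that
$$\ln\Big(e+\frac{A_\mu\wedge R}{\delta}\Big)\le\ln(e+Q)+\frac1\delta .$$
The right-hand side of (3.4) is thus at most $2\delta+\delta^2\ln(e+Q)$. If $Q\ge Q_0$ and $\delta\ln Q\ge1$, this is at most $C\delta^2\ln Q$ and Proposition 4.2 applies. Otherwise it is at most $C(\delta+\delta^2)$ and Proposition 4.1 applies.

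### 4.2. Four lemmas

Put $\zeta=(\ln\sigma_k,\ln\pi_k)_k$ and $m_i(\psi)=(\mu_k^Tx_i)_k$. For $m\in\mathbb R^K$, let $d(y,m)=\min_k|y-m_k|$ and define $r\ge1$ by

$$r(y;m,\zeta)^2=1-2\ln\sum_k\frac{\pi_k}{\sigma_k}\exp\Big(-\frac{(y-m_k)^2}{2\sigma_k^2}\Big).$$

Up to an additive constant, $r^2/2$ is the negative log-density. Write $r_i=r(Y_i;m,\zeta)$, and let $r_{0i}$ be its value at the true parameters. Set

$$\mathrm{KL}_i=\tfrac12\mathbb E(r_i^2-r_{0i}^2),\qquad D_i=\max_kd(\mu_{0k}^Tx_i,m),\qquad T_i=2(c_0+A_\sigma|\xi_i|),$$

where $c_0^2=1+2\ln(A_\sigma/a_\pi)$. Thus $\mathrm{KL}_i$ is the loss at the $i$-th design point. We regard these quantities as functions of $\psi$ by taking $m=m_i(\psi)$.

**Lemma 4.4.** *For the supremum norms, $r$ is 1-Lipschitz in $m$ and $\ln r$ is 2-Lipschitz in $\zeta$. Moreover,*

$$d(Y_i,m)/A_\sigma\le r_i\le T_i/2+D_i,\qquad 1\le r_{0i}\le T_i/2, \tag{4.1}$$

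$$cD_i^2-C\le\mathrm{KL}_i\le C(1+D_i^2). \tag{4.2}$$

Call a random function $G_i$ on $\Psi_\rho$ *$(U_i,V_i)$-regular* if $|G_i|\le V_i$ and

$$|G_i(\psi)-G_i(\psi')|\le U_i\|m_i(\psi)-m_i(\psi')\|_\infty+V_i\|\zeta-\zeta'\|_\infty .$$

Put $\nu(G)(\psi)=\sum_i\big(G_i(\psi)-\mathbb EG_i(\psi)\big)$. For a random variable, $\|\cdot\|_{L^q}$ denotes the usual moment norm.

**Lemma 4.5.** *Suppose that each $G_i$ is $(U_i,V_i)$-regular on $\Psi_\rho$ and that the triples $(G_i,U_i,V_i)$ are independent. Let $W=\sup_{\Psi_\rho}|\nu(G)|$ and $v^2=\sum_i\|V_i\|_{L^8}^2$. Then*

$$\mathbb EW\le C\rho\Big(L\sum_ib_i^2\,\mathbb EU_i^2\Big)^{1/2}+Cv,\qquad\|W-\mathbb EW\|_{L^8}\le Cv .$$

**Lemma 4.6.** *Let $\Theta\subset\{\vartheta\in\mathbb R^d:\|\vartheta\|_1\le B\}$ and $z_1,\dots,z_N\in[-1,1]^d$. Let $f_1,\dots,f_n:\Theta\to[0,M]$ be independent random functions, each 1-Lipschitz for the seminorm $\max_l|z_l^T\vartheta|$. Put $v=B^2\ln(2d)$. For all $\gamma\in(0,1]$,*

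$$\Big\|\sup_\Theta\Big[(1+\gamma)^{-3}\sum_i\mathbb Ef_i^2-\sum_if_i^2\Big]_+\Big\|_{L^2}\le\frac C{\gamma^3}\Big(v\ln\Big(e+\frac{NM^2}v\Big)+M^2\Big).$$

**Lemma 4.7.** *Let $n\ge n_0$, $p\ge n^2$, $1\le u\le n$ and $N=\lfloor p/2\rfloor$. There are $h_1,\dots,h_N\in\{-1,1\}^u$, with $h_1=(1,\dots,1)$, such that for all $v\in\mathbb R^u$,*

$$\|v\|_h:=\min\Big\{\|\beta\|_1:\sum_j\beta_jh_j=v\Big\}\le C\Big(\|v\|_\infty+\frac{\|v\|_2}{\sqrt L}\Big).$$

### 4.3. Proofs

#### 4.3.1. Proof of Proposition 4.1

We use Assouad's argument. Consider parameters indexed by $\omega\in\{-1,1\}^u$, and $u$ disjoint groups of $w$ rows, the true law on group $l$ depending only on $\omega_l$. Assume that:

- changing one $\omega_l$ changes the law of the sample by at most $1/2$ in total variation;
- at each row of group $l$, the losses of any fitted mixture under $\omega_l=1$ and $\omega_l=-1$ add up to at least $\tau$.

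Pairing each $\omega$ with its neighbour in direction $l$ and averaging shows that the maximal risk is at least

$$\frac{uw\,\tau}{4n}. \tag{4.3}$$

In both constructions below, $\pi_{0k}=1/K$ and $\sigma_{0k}=1$. The rows of group $l$ equal $b\,(h_{1l},\dots,h_{Nl},0,\dots,0)$ for some $b>0$, and all other rows vanish. The constant $c_1>0$ is small.

*Noise.* Take $b=1$, $w=\lceil1/(\delta\wedge1)\rceil$, $u=\lfloor n/w\rfloor$ and $t=c_1/\sqrt w$. Since $\delta\ge n^{-1/2}$, we have $w\le n$ and $uw\ge n/2$. Give all $K$ components the mean $\omega_lt$ on group $l$. By Lemma 4.7, this is possible with

$$|\psi_0|_1\le Ct\big(1+\sqrt{u/L}\big)\le Cc_1\Big(1+\frac1{w\varepsilon}\Big)\le Cc_1(1+R)\le R .$$

The total variation between neighbours is at most $t\sqrt w\le1/2$. By Pinsker's inequality and the triangle inequality, we may take $\tau=ct^2$. Hence the minimax risk for this design, which lies in $\mathcal X_\infty$, is at least

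$$c\,(\delta\wedge1). \tag{4.4}$$

*An unobserved component.* Take $w=1$, $L\le u\le n$, $M\le A_\mu$ and $\Delta=M/(K+1)$. At row $l$, give component $k<K$ the mean $k\Delta$. Give component $K$ the mean $K\Delta$ or $(K+1)\Delta$, according to $\omega_l$. By Lemma 4.7, this is possible with

$$|\psi_0|_1\le C\,\frac Mb\sqrt{\frac uL}. \tag{4.5}$$

Neighbours are at total variation at most $1/K\le1/2$. For any $K$ fitted means, one of the $K+1$ points $\Delta,\dots,(K+1)\Delta$ is at distance at least $\Delta/2$ from all of them. By (4.2), we may take $\tau=cM^2$ as soon as $M$ exceeds a constant $M_0$. The risk is then at least $cM^2u/n$.

For (3.3), choose $b=1$, $u=n$ and $M=c_1\delta$. Then (4.5) is at most $R$. If $M\ge M_0$, the risk is at least $c\delta^2\ge c'(\delta+\delta^2)$. Otherwise $\delta\le C$ and (4.4) suffices.

For (3.2), put $M'=A_\mu\wedge(R/\varepsilon)$. Then $M'\delta=\min(A_\mu\delta,R^2)$ and $L\le n\delta/M'\le n$. Choose

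$$u=\lceil n\delta/M'\rceil,\qquad b=\sqrt{n/u},\qquad M=c_1M'.$$

We have $\|x\|_{\max,n}=1$, and (4.5) equals $CMu/(n\varepsilon)\le2Cc_1R\le R$. If $M\ge M_0$, the risk is at least $cM'\delta$. Otherwise $\delta\le M'\le C$, and (4.4) again suffices. □

#### 4.3.2. Proof of Proposition 4.2

We build a design in which at least half of the rows force each $\|\widehat\mu_k\|_1$ to be large. Once this norm has been paid for, maximizing the likelihood separately on many small groups of rows costs nothing more, whatever $\lambda$ is. In some of these groups a component is never observed.

*Step 1: parameters.* Let $c_1\le1/K$ be a small constant, fixed in Step 3. The constant $Q_0$ is chosen after $c_1$. Put

$$B=A_\mu\wedge R,\qquad M=c_1B,\qquad\Delta=M/K,\qquad\theta_k=k\Delta,\qquad\alpha=KM/R\le1 .$$

Let $q=1-1/K$, let $w$ be the largest integer with $q^w\ge1/Q$, and let $u=\lfloor QR^2L/B^2\rfloor$. Then $q^w<2/Q$ and $w\asymp\ln Q$. Since $B=Q(1+\delta)\le R$, we have for $Q_0$ large

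$$uw\le\frac{nw}Q\le\frac n2,\qquad w\le M^2q^w,\qquad 8w\le\Delta^2,\qquad\frac L2\le\frac{R^2L}{2B^2}\le uq^w\le\frac{2R^2L}{B^2}. \tag{4.6}$$

*Step 2: the design.* Form $u$ groups of $w$ rows, and call the remaining rows *anchor rows*. To each vector $h_j$ of Lemma 4.7, associate two columns $j^+$ and $j^-$. The column $j^\pm$ equals $\pm h_{jl}$ on group $l$ and $\alpha$ on the anchor rows. A remaining column, if there is one, is zero. This design lies in $\mathcal X_\infty$.

A vector $\mu\in\mathbb R^p$ has one value $a$ on the anchor rows and a vector of values $v\in\mathbb R^u$ on the groups. We claim that

$$\|\mu\|_1\ge|a|/\alpha,\quad\text{and any }(a,v)\text{ with }\|v\|_h\le a/\alpha\text{ is realized with }\|\mu\|_1=a/\alpha. \tag{4.7}$$

The inequality is immediate. For the second assertion, write $v=\sum_j\beta_jh_j$ with $\|\beta\|_1\le a/\alpha$. Put the positive part of $\beta_j$ on $j^+$ and its negative part on $j^-$. Then share the remaining mass $a/\alpha-\|\beta\|_1$ equally between $1^+$ and $1^-$.

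Let component $k$ of the true density have mean $\theta_k$ at every row. Since $\|\theta_kh_1\|_h\le\theta_k\le\theta_k/\alpha$, (4.7) gives such a parameter with $|\psi_0|_1\le KM/\alpha=R$.

*Step 3: groupwise maximum likelihood.* Consider the likelihood of group $l$ as a function of its $K$ means, constrained to $[-A_\mu,A_\mu]$. Let $I_l$ be the projection on $[-A_\mu,A_\mu]$ of the convex hull of the responses in this group. Moving a mean from outside $I_l$ to the nearest point of $I_l$ strictly increases the likelihood. So maximizers exist, and

$$\text{all coordinates of every maximizer lie in }I_l. \tag{4.8}$$

The likelihood is symmetric in the means, so we can choose a maximizer $v_l^*\in\mathbb R^K$ with nondecreasing coordinates.

Put $\Xi_l^2=\sum_i\xi_i^2+2w\ln K$, where the sum is over group $l$. Comparing the likelihood at $v_l^*$ with that at $\theta=(\theta_k)_k$ gives $\sum_id(Y_i,v_l^*)^2\le\Xi_l^2$.

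Let $F_l$ be the event that some label is absent from the group, so that $\mathbb P(F_l)\le Kq^w$. Outside $F_l$, each $\theta_k$ is within $2\Xi_l$ of a coordinate of $v_l^*$. If also $\Xi_l<\Delta/4$, these coordinates are distinct and in the right order, so $\|v_l^*-\theta\|_\infty\le2\Xi_l$. In all cases, (4.8) gives $\|v_l^*-\theta\|_\infty\le M+\Xi_l$. Therefore

$$\|v_l^*-\theta\|_\infty\le(4K+1)\,\Xi_l+M\mathbb 1_{F_l}. \tag{4.9}$$

In the rest of this step, $C$ does not depend on $c_1$. By (4.6) and (4.9),

$$\mathbb E\sum_l\|v_l^*-\theta\|_\infty^2\le Cu(w+M^2q^w)\le Cc_1^2R^2L .$$

By Markov's inequality, the sum itself is at most $Cc_1^2R^2L$ with probability at least $5/6$.

By the chi-square tail bound, $\max_l\Xi_l^2\le C(w+\ln n)$ with probability at least $5/6$. Now $Q\le R$ and $1\le\delta\ln Q\le R\ln R/\ln n$, so $w+\ln n\le CR\ln R$. On this event, $\max_l\Xi_l\le c_1R$, because $R\ge Q_0$.

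On the intersection of these two events, (4.9) and Lemma 4.7 give, for every $k$,

$$\|(v_{lk}^*)_{l\le u}\|_h\le\theta_k+\|(v_{lk}^*-\theta_k)_{l\le u}\|_h\le Cc_1R\le\frac R{2K^2}. \tag{4.10}$$

The last inequality fixes $c_1$.

*Step 4: deficient groups.* Call a group *deficient* if it contains no label $K$ and all its $\xi_i$ are at most $\Delta/2$. Groups are deficient independently, each with probability at least $q^w(1-4w/\Delta^2)\ge q^w/2$. By Chebyshev's inequality and (4.6), at least $uq^w/4$ groups are deficient with probability at least $1-16/L\ge5/6$.

*Step 5: conclusion.* The three events above hold together with probability at least $1/2$. Assume that they do. Let $\widehat\psi$ minimize (2.1) for some $\lambda>0$, and let $\widehat a_1,\dots,\widehat a_K$ be its means on the anchor rows.

Suppose first that some $\theta_k$ is at distance at least $\Delta/2$ from all of them. At least $n/2$ rows are anchor rows, so (4.2) gives $\mathrm{KL}_n\ge cM^2\ge c'\delta^2\ln Q$.

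Otherwise, each interval $(\theta_k-\Delta/2,\theta_k+\Delta/2)$ contains exactly one anchor mean. Hence $\widehat a_k/\alpha>\Delta/(2\alpha)=R/(2K^2)$ for all $k$. By (4.7) and (4.10), some parameter in $\Psi$ has the same anchor means as $\widehat\psi$, has means $v_l^*$ on each group $l$, and has no larger $\ell_1$-norm. Since $\widehat\psi$ minimizes (2.1), its own means must maximize the likelihood of every group.

By (4.8), all the fitted means on a deficient group are at most $\theta_K-\Delta/2$. Then (4.2) and (4.6) yield

$$\mathrm{KL}_n(s_0,s_{\widehat\psi})\ge\frac wn\cdot\frac{uq^w}4\cdot cM^2\ge c'\,w\,\frac{R^2L}n\ge c''\delta^2\ln Q .\qquad□$$

#### 4.3.3. Proof of Theorem 3.1

*Step 1: splitting the loss.* Put

$$f_i=\min\big(r_i,\ 2(r_i-T_i)_+\big),\qquad g_i=r_i^2-f_i^2-r_{0i}^2 .$$

By Lemma 4.4, $r_i\wedge t$ is 1-Lipschitz in $m$ and $2t$-Lipschitz in $\zeta$. Consequently, for any $t\ge T_i/2$ that does not depend on $\psi$,

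$$(r_i\wedge t)^2-r_{0i}^2\quad\text{is }(2t,4t^2)\text{-regular}. \tag{4.11}$$

As a function of $r_i$, the quantity $r_i^2-f_i^2$ is $4T_i$-Lipschitz and vanishes beyond $2T_i$. So $g_i$ is $(4T_i,16T_i^2)$-regular on all of $\Psi$.

If $f_i\ne0$, then $r_i>T_i$, and (4.1) gives $r_i\le2D_i$. Thus $f_i$ is unchanged when $r_i$ is replaced by $r_i\wedge2D_i$. It follows that

$$0\le f_i\le2D_i,\qquad f_i\text{ is 2-Lipschitz in }m,\qquad f_i\text{ is }8D_i\text{-Lipschitz in }\zeta\text{ for fixed }m. \tag{4.12}$$

Let $X_i=(r_i^2-r_{0i}^2)/2=\ln(s_0/s_\psi)(Y_i|x_i)$, so that $\mathbb Ee^{-X_i}=1$. By (4.1), $T_i^2\ge r_{0i}^2+2$. Hence

$$f_i^2\le\tfrac43(r_i^2-T_i^2)_+\le\tfrac83(X_i-1)_+\le\tfrac83\big(X_i-1+e^{-X_i}\big),$$

$$(r_i\wedge T_i)^2-r_{0i}^2\ge2(X_i\wedge1)\ge2\big(1-e^{-X_i}\big).$$

Taking expectations,

$$\mathbb Ef_i^2\le3\,\mathrm{KL}_i,\qquad\mathbb E\big[(r_i\wedge T_i)^2-r_{0i}^2\big]\ge0. \tag{4.13}$$

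*Step 2: peeling.* Let $H\ge1$, and let the $G_i$ be regular on $\Psi$ with $\|U_i\|_{L^2}\le CH$ and $\|V_i\|_{L^8}\le CH^2$. Write $W(\rho)=\sup_{\Psi_\rho}|\nu(G)|$. If $\lambda\ge\kappa H\varepsilon$ with $\kappa$ large, Lemma 4.5 gives, for $\rho\ge H$,

$$\mathbb EW(\rho)\le CH\rho\,n\varepsilon\le n\lambda\rho/4,\qquad\|W(\rho)-\mathbb EW(\rho)\|_{L^8}\le CH^2\sqrt n. \tag{4.14}$$

For $\rho=2^jH$, the inequality $(y-a)_+\le y^2/a$ then gives

$$\mathbb E\big(W(\rho)-n\lambda\rho\big)_+\le CH^22^{-j}/\varepsilon\le CH^22^{-j}n\varepsilon .$$

Summing over the shells $2^{j-1}H<|\psi|_1\le2^jH$ and adding $\mathbb EW(H)$, we obtain

$$\mathbb E\sup_{\psi\in\Psi}\big(|\nu(G)(\psi)|-2n\lambda|\psi|_1\big)\le CH^2n\varepsilon. \tag{4.15}$$

For every $\psi\in\Psi$, the definition of the Lasso reads

$$\sum_ir_i(\widehat\psi)^2+2n\lambda|\widehat\psi|_1\le\sum_ir_i(\psi)^2+2n\lambda|\psi|_1. \tag{4.16}$$

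If $A_\mu<\infty$, then $r_i\le T_i/2+2A_\mu$. By (4.11), inequality (4.15) applies to $G_i=r_i^2-r_{0i}^2$ with $H=1+A_\mu$. Together with (4.16), this proves (c).

In general, apply (4.15) to $G=g$ with $H=1$. For each $\psi$, we get

$$2n\,\mathrm{KL}_n(s_0,\widehat s(\lambda))\le\Gamma_\psi-\nu(f^2)(\widehat\psi), \tag{4.17}$$

where $\Gamma_\psi$ is a random variable with $\mathbb E\Gamma_\psi\le2n\big(\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1+C\varepsilon\big)$.

*Step 3: the norm of the Lasso.* Let $\rho_j=2^jR$, and let $J$ be the least $j\ge0$ with $|\widehat\psi|_1\le\rho_j$. Use (4.14) with $G_i=(r_i\wedge T_i)^2-r_{0i}^2$ and $H=1$.

If $J=j\ge2$, then (4.16) at $\psi_0$ gives $\sum_iG_i(\widehat\psi)\le-n\lambda\rho_j/2$. By (4.13), this implies $W(\rho_j)\ge n\lambda\rho_j/2$. So (4.14) and Markov's inequality give $\mathbb P(J=j)\le C2^{-8j}$. By the Cauchy–Schwarz inequality, for any nonnegative random variables $W_j$,

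$$\|W_j\|_{L^2}\le4^jv\ \text{ for all }j\ge0\quad\Longrightarrow\quad\mathbb EW_J\le Cv. \tag{4.18}$$

*Step 4: proof of (a).* On $\Psi_{\rho_j}$, we have $D_i\le\overline D_i:=2(A_\mu\wedge\rho_jb_i)$. Put $W_j=\sup_{\Psi_{\rho_j}}|\nu(f^2)|$. By (4.12),

$$W_j\le4\sum_i\overline D_i^{\,2}\le16\,n\rho_j^2 .$$

Also, $f_i^2$ is $(8\overline D_i,32\overline D_i^{\,2})$-regular. If $A_\mu<\infty$, then $\overline D_i\le2A_\mu$ and $\overline D_i^{\,2}\le4A_\mu\rho_jb_i$, so Lemma 4.5 gives $\|W_j\|_{L^2}\le CA_\mu\rho_jn\varepsilon$. By (4.18), $\mathbb EW_J\le Cn\min(A_\mu\delta,R^2)$. Inserting this in (4.17) proves (a).

*Step 5: proof of (b).* Now $b_i\le1$. Put $\overline D=2(A_\mu\wedge\rho_j)$ and parametrize $\Psi_{\rho_j}$ by

$$\vartheta=(4\mu_1,\dots,4\mu_K,\ 16\overline D\zeta)\in\mathbb R^{Kp+2K}.$$

Let the $z_l$ be the vectors $x_i$ placed in each of the $K$ blocks, together with the last $2K$ coordinate vectors. By (4.12), Lemma 4.6 applies with $B=C\rho_j$, $M=2\overline D$ and $N=Kn+2K$. Here $v\asymp4^jn\delta^2$, $M^2\le Cv$ and $NM^2/v\le C(A_\mu\wedge R)^2/\delta^2$. So the supremum in that lemma, which we now call $W_j$, satisfies

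$$\|W_j\|_{L^2}\le C\gamma^{-3}\,4^jn\delta^2\ln\Big(e+\frac{A_\mu\wedge R}\delta\Big).$$

Since $1-(1+\gamma)^{-3}\le3\gamma$, (4.13) gives

$$-\nu(f^2)(\widehat\psi)\le W_J+9\gamma n\,\mathrm{KL}_n(s_0,\widehat s(\lambda)).$$

Take $\gamma=\eta/9$. Then (b) follows from (4.17), (4.18) and $2/(2-\eta)\le1+\eta$. □

#### 4.3.4. Proof of Proposition 4.3

*Step 1: subsamples.* Consider $4K+5$ players. For each row and each pair of players, toss an independent fair coin to decide which of the two wins. A player receives the row if it beats all the others. Each player thus receives the rows independently, with probability $2^{-(4K+4)}$, and no row goes to two players.

Player $l$ maximizes the likelihood of its rows over the compact set $\Psi_R$, all players using the same measurable rule. Call the result $\psi^{(l)}$ and put $e_i^{(l)}=\mathrm{KL}_i(\psi^{(l)})^{1/2}$. By (4.2), $e_i^{(l)}\le C_1R$ for a constant $C_1\ge1$.

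*Step 2: truncated losses.* We claim that for all deterministic $M_1,\dots,M_n\in[0,C_1R]$,

$$\mathbb E\sum_i\big(e_i^{(l)}\wedge M_i\big)^2\le C\sqrt n\,\delta\,\big(\sqrt n+\|M\|_2\big). \tag{4.19}$$

Let $\chi_i$ indicate that the player receives row $i$. Put $M_i'=M_i+M_0$, for a large constant $M_0$, and

$$G_i=\chi_i\big[(r_i\wedge(T_i+M_i'))^2-r_{0i}^2\big].$$

Fix $\psi$. If $D_i\le M_i'$, the truncation is inactive by (4.1), and $\mathbb EG_i=2\,\mathbb P(\chi_i=1)\,\mathrm{KL}_i$.

If $D_i>M_i'$, then with probability at least $a_\pi/2$, the label $Z_i$ attains the maximum defining $D_i$ and $|\xi_i|\le1$. On that event $r_i\ge M_i'/A_\sigma-1$. Since $\mathbb Er_{0i}^2\le C$, we get $\mathbb EG_i\ge cM_i'^2$ for $M_0$ large.

In both cases, $\mathbb EG_i\ge c(\mathrm{KL}_i\wedge M_i^2)$. On the other hand, $\sum_iG_i(\psi^{(l)})\le0$. The sum in (4.19) is therefore at most $C\sup_{\Psi_R}|\nu(G)|$. By (4.11), Lemma 4.5 applies with $\|U_i\|_{L^2}\le C(1+M_i)$ and $\|V_i\|_{L^8}\le CR(1+M_i)$. This proves (4.19).

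*Step 3: the fifth largest loss.* For $j\ge1$, let $q_{ij}$ be the least $t\ge0$ with $\mathbb P(e_i^{(l)}>t)\le2^{-j}$. It does not depend on $l$, and $\mathbb P(e_i^{(l)}\ge q_{ij})\ge2^{-j}$. With $M_i=q_{ij}$, the left-hand side of (4.19) is at least $2^{-j}\sum_iq_{ij}^2$. Solving the resulting quadratic inequality gives

$$\sum_iq_{ij}^2\le C4^jn(\delta+\delta^2).$$

No row is used twice, so the joint law of the $\psi^{(l)}$ is unchanged if each player uses its own independent copy of $(Y_i)_i$. Each copy then concerns one player, and each coin concerns two.

We use the following case of Finner's inequality [7]. If events $E_l$ are determined by a family of independent variables, each variable being involved in at most two events, then $\mathbb P(\bigcap_lE_l)\le\prod_l\mathbb P(E_l)^{1/2}$.

Let $e_i^*$ be the fifth largest of the $e_i^{(l)}$. A union bound over sets of five players gives $\mathbb P(e_i^*>q_{ij})\le C2^{-5j/2}$. Hence

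$$\mathbb E\sum_i(e_i^*)^2\le\sum_iq_{i1}^2+C\sum_{j\ge1}2^{-5j/2}\sum_iq_{i,j+1}^2\le Cn(\delta+\delta^2). \tag{4.20}$$

*Step 4: the vote.* Fix a row $i$. Write $m^{(l)}=m_i(\psi^{(l)})$, and let $\mathcal Y$ be the set of all coordinates of these vectors. Let $\Delta(y)$ be the fifth largest of the numbers $d(y,m^{(l)})$. This is a 1-Lipschitz function of $y$. Consider the intervals $[y-\Delta(y),y+\Delta(y)]$, for $y\in\mathcal Y$.

Each interval contains a mean of every player, with at most four exceptions. Given $K+1$ intervals, some player therefore has a mean in each of them, so two of them intersect.

Choose the smallest right endpoint, delete the intervals containing it, and repeat. The intervals supplying the chosen endpoints are disjoint, so at most $K$ points are chosen. Project these points on $[-A_\mu,A_\mu]$ and repeat some of them if necessary. This gives $m^\sharp\in\mathbb R^K$ with $d(y,m^\sharp)\le\Delta(y)$ for all $y\in\mathcal Y$.

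Our estimator takes its variances and proportions from $\psi^{(1)}$. At row $i$, its means are $m^{(1)}$ if $d(y,m^{(1)})\le C_2$ for all $y\in\mathcal Y$, and $m^\sharp$ otherwise. Here $C_2$ is a large constant.

Let $\theta$ be a true mean at row $i$. By (4.2), $\Delta(\theta)\le C(1+e_i^*)$. Some $y\in\mathcal Y$ satisfies $|y-\theta|\le\Delta(\theta)$, and then $\Delta(y)\le2\Delta(\theta)$. So $\theta$ is within $C_2+3\Delta(\theta)$ of a mean of the estimator. By (4.2), the loss at row $i$ is at most $C(1+(e_i^*)^2)$.

Suppose now that all the $e_i^{(l)}$ are below a small constant. Then every $y\in\mathcal Y$ is within a constant distance of a true mean. Otherwise $[y-A_\sigma,y+A_\sigma]$ would have probability at least $a_\pi/2$ under one of the fits and at most $a_\pi/4$ under $s_0$, contradicting Pinsker's inequality. By (4.2), every true mean is in turn within a constant distance of a coordinate of $m^{(1)}$. For $C_2$ large, the estimator therefore uses $m^{(1)}$, and its loss is $(e_i^{(1)})^2$.

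In all cases, the loss at row $i$ is at most

$$C(e_i^*)^2+C\sum_l\big(e_i^{(l)}\wedge1\big)^2 .$$

We conclude with (4.20), and with (4.19) for $M_i=1$. □

## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 4.4

Allow $\sum_k\pi_k\le1$, so that $\zeta$ ranges over a convex set. Put $a_k=\pi_k/\sigma_k$ and $z_k=(y-m_k)/\sigma_k$. Let $\tau$ be the probability vector proportional to $(a_ke^{-z_k^2/2})_k$. Then $z_k^2=r^2-1+2\ln(a_k/\tau_k)$. Since $\sum_ka_k\le1$, Jensen's inequality gives

$$\sum_k\tau_kz_k^2\le r^2-1 .$$

For location mixtures, this bound appears in Jiang and Zhang [12].

The derivatives of $r^2$ with respect to $m_k$, $\ln\sigma_k$ and $\ln\pi_k$ are respectively $-2\tau_kz_k/\sigma_k$, $-2\tau_k(z_k^2-1)$ and $-2\tau_k$. Hence

$$\|\nabla_mr^2\|_1\le2r,\qquad\|\nabla_\zeta r^2\|_1\le2(r^2+1)\le4r^2,$$

which proves the Lipschitz properties.

Bounding every exponential by $\exp(-d(y,m)^2/2A_\sigma^2)$ gives $r\ge d(y,m)/A_\sigma$. Keeping only the term with the nearest mean gives $r\le c_0+d(y,m)$. Since $d(Y_i,m)\le D_i+A_\sigma|\xi_i|$, we obtain (4.1) and the upper bound in (4.2).

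Finally, $Z_i$ attains the maximum defining $D_i$ with probability at least $a_\pi$. Therefore

$$\mathbb Er_i^2\ge\frac{a_\pi}{A_\sigma^2}\,\mathbb E\big(D_i-A_\sigma|\xi_i|\big)_+^2\ge\frac{a_\pi}{A_\sigma^2}\Big(\frac{D_i^2}2-A_\sigma^2\Big).$$

As $\mathbb Er_{0i}^2\le C$, the lower bound in (4.2) follows. □

### 5.2. Proof of Lemma 4.5

We use Maurer's vector contraction inequality [16]. If $|G_i(\psi)-G_i(\psi')|\le\|\phi_i(\psi)-\phi_i(\psi')\|_2$ on a countable set, then, for independent Rademacher signs,

$$\mathbb E\sup_\psi\sum_i\epsilon_iG_i(\psi)\le\sqrt2\ \mathbb E\sup_\psi\sum_{i,k}\epsilon_{ik}\phi_{ik}(\psi).$$

Apply it conditionally on the triples $(G_i,U_i,V_i)$, on a countable dense subset of $\Psi_\rho$, with $\phi_i=\sqrt2\,(U_im_i(\psi),V_i\zeta)$. Since $\zeta$ is bounded, the right-hand side is at most

$$2\rho\,\mathbb E_\epsilon\max_{k,j}\Big|\sum_i\epsilon_{ik}U_ix_{ij}\Big|+C\Big(\sum_iV_i^2\Big)^{1/2}\le2\rho\Big(2\ln(2Kp)\sum_iU_i^2b_i^2\Big)^{1/2}+C\Big(\sum_iV_i^2\Big)^{1/2}.$$

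For a fixed $\psi_1\in\Psi_\rho$, symmetrization gives

$$\mathbb EW\le4\,\mathbb E\sup_\psi\sum_i\epsilon_i\big(G_i(\psi)-G_i(\psi_1)\big)+2\,\mathbb E\Big|\sum_i\epsilon_iG_i(\psi_1)\Big|.$$

The last term is at most $2v$, which proves the first bound.

The $i$-th increment of the Doob martingale of $W$ is bounded in absolute value by $V_i+\mathbb EV_i$. The inequalities of Burkholder and Minkowski then give the second bound. □

### 5.3. Proof of Lemma 4.6

The coding below is an entropic descent (see [4, 5]). We give the whole argument because we need it for random Lipschitz functions. For $j\ge0$, put $t_j=2^{-j}M$ and $\eta_j=\gamma t_j/4$.

*Coding.* Write $\vartheta\in\Theta$ as $B\sum_a\beta_aa$, where $a$ runs over the $2d$ signed coordinate vectors and $\beta$ is a probability vector. For any such probability vector $w$, put $\vartheta(w)=B\sum_aw_aa$.

Start from the uniform $w$ and run phases $j=0,1,\dots$ in succession. In phase $j$, as long as some $z\in\{\pm z_1,\dots,\pm z_N\}$ satisfies $z^T(\vartheta-\vartheta(w))>\eta_j/2$, take the first such $z$. Multiply each $w_a$ by $\exp(sz^Ta)$, where $s=\eta_j/(2B)$, and renormalize.

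By Hoeffding's lemma, one update changes $\mathrm{KL}(\beta,w)$ by at most

$$-\frac sB\,z^T\big(\vartheta-\vartheta(w)\big)+\frac{s^2}2\le-\frac{s^2}2 .$$

This relative entropy is nonnegative and is initially at most $\ln(2d)$. So each phase ends, and the numbers $n_j$ of updates satisfy

$$\sum_{j\ge0}n_jt_j^2\le128\,v/\gamma^2. \tag{5.1}$$

Define the *$j$-code* of $\vartheta$ as the list of the multisets of signed indices used in phases $0,\dots,j$. It determines $w$ at the end of phase $j$. Two points with the same $j$-code are thus within $\eta_j$ of each other in the seminorm. Fix a representative $\vartheta'\in\Theta$ of every $j$-code that occurs. None of this is random.

Put $\varkappa=\ln(e+NM^2/v)$. The sum of $e^{-\varkappa|E|}$ over all multisets $E$ on $2N$ symbols is $(1-e^{-\varkappa})^{-2N}\le\exp(4Ne^{-\varkappa})$. Therefore the weights

$$\Lambda_j=\sum_{j'\le j}\big(\varkappa n_{j'}+4Ne^{-\varkappa}\big)$$

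satisfy $\sum e^{-\Lambda_j}\le1$, the sum being over the $j$-codes. By (5.1), for every $\vartheta$,

$$\sum_jt_j^2\Lambda_j=\frac43\sum_jt_j^2\big(\varkappa n_j+4Ne^{-\varkappa}\big)\le C\gamma^{-2}v\varkappa. \tag{5.2}$$

*Levels.* Let $\varphi_j(y)=\big((y\wedge t_j)^2-t_{j+1}^2\big)_+$. These functions are nondecreasing on $[0,\infty)$, and $\sum_j\varphi_j(y)=y^2$ on $[0,M]$. For a $j$-code with representative $\vartheta'$, put

$$X_i=\varphi_j\big((f_i(\vartheta')-\eta_j)_+\big)\in[0,t_j^2].$$

If $y>(1+\gamma)t_{j+1}$, then $y-2\eta_j=y-\gamma t_{j+1}\ge y/(1+\gamma)$. So every $\vartheta$ with this code satisfies

$$\varphi_j\big(f_i(\vartheta)/(1+\gamma)\big)\le X_i\le\varphi_j\big(f_i(\vartheta)\big). \tag{5.3}$$

By convexity and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$,

$$\mathbb E\exp\big(-\gamma X_i/t_j^2\big)\le\exp\Big(-\frac{\gamma\,\mathbb EX_i}{(1+\gamma)t_j^2}\Big).$$

Let $y>0$. By Markov's inequality and a union bound, with probability at least $1-e^{-y}$, all $j$ and all $j$-codes satisfy

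$$\sum_iX_i\ge\frac1{1+\gamma}\sum_i\mathbb EX_i-\frac{t_j^2}\gamma\,(\Lambda_j+j+1+y).$$

Insert (5.3), sum over $j$ and use (5.2). On this event, for every $\vartheta\in\Theta$,

$$\sum_if_i(\vartheta)^2\ge(1+\gamma)^{-3}\sum_i\mathbb Ef_i(\vartheta)^2-C\gamma^{-3}v\varkappa-C\gamma^{-1}M^2(1+y).$$

Integrating this tail bound proves the lemma. □

### 5.4. Proof of Lemma 4.7

We use a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [14], as stated in [9, Thm. 1.2]. There are absolute constants $c,C$ such that, for $N'\ge Cu$, the symmetric convex hull of $N'$ independent uniform vectors of $\{-1,1\}^u$ contains

$$c\,\Big\{v:\ \|v\|_\infty\le1,\ \ \|v\|_2\le\sqrt{\ln(eN'/u)}\Big\}$$

with probability at least $1-2\exp(-c\sqrt{N'u})$.

Take $N'=N-1$. Since $p\ge n^2$, $u\le n$ and $n\ge n_0$, we have $N'\ge Cu$ and $\ln(eN'/u)\ge L/3$, and the probability is positive. Choose a realization for which the inclusion holds and add $h_1=(1,\dots,1)$. □
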